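# The Cost of Exactly Optimal Beam Probing in Correlated mmWave Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A millimeter-wave (mmWave) receiver counters blockage by probing several beams and keeping the strongest. The best beams to probe depend on how beams fade together, yet most guarantees assume independent beams or settle for a $1-1/e$ fraction of the optimum. We determine how long it takes to learn the optimal probing set itself. The receiver makes $B$ probes per slot over $J$ sectors with $d$ angular dimensions. The channel is Lipschitz in angle with an arbitrary unknown law, and each probe carries independent Gaussian noise of level $\sigma$. Up to logarithmic factors, reaching accuracy $\varepsilon$ under all network loads takes
$$J^B\,\varepsilon^{-(d+2)}\,\max\{\sigma,\varepsilon\}^{-(d(B-1)-2)_+}$$
slots. In one angular dimension a noiseless channel therefore needs $\varepsilon^{-\max\{B,3\}}$ slots, whereas any fixed noise level restores the single-beam rate $\varepsilon^{-3}$ for every $B$. We also show that the minimax regret of the noiseless channel is $\tilde\Theta(T^{1-1/(dB)})$ whenever $d(B-1)\ge3$, and that fixed noise lowers the regret to $\tilde O(T^{(d+2)/(d+3)})$. These regret bounds extend to adversarial channels.

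## I. Introduction

Dense mmWave networks obtain their capacity from narrow beams, and a person or a piece of furniture can block such a beam. A common safeguard is to measure a few beams before each transmission and use the best. The value of a probing set is then an expected maximum, which depends on the joint law of the beams. Two strong beams that are always blocked together may be worth less than two moderate beams that never are.

Li et al. [1] formulated this task as a contextual combinatorial bandit. In their model the received strength is Lipschitz in the beam direction, the reward is discounted by the current load, and exploration stops after a training period. They seek convergence to the optimal probing set and define the corresponding regret in their Eq. (4). Their $O(T^{3/4}\log T)$ theorem, however, concerns regret against $1-1/e$ times the optimum. It leaves open how fast the optimum itself can be approached and when training can safely stop.

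The direct approach treats each $B$-tuple of beams as one arm in dimension $dB$. It needs about $\varepsilon^{-(dB+2)}$ training slots and has regret $\tilde O(T^{1-1/(dB+2)})$ [10]. For unstructured dependent arms, exhaustive search over tuples is unavoidable [7]. The question is whether the correlation between nearby beams removes this dependence on $B$.

In this paper we show that the answer depends on the noise. The main contributions are as follows.

- We determine the optimal training time up to logarithmic factors for every $d$, $B$, $J$ and $\sigma$ (Theorem 1). Without noise, its exponent grows linearly in $B$. With any fixed amount of independent noise, the exponent is that of a single beam.
- We determine the minimax exact regret under the assumptions of [1] whenever $d(B-1)\ge3$, including its dependence on the numbers of sectors and locations (Theorem 2). For $d=1$ and $\sigma=0$, exact regret $\tilde O(T^{3/4})$ is achievable if and only if $B\le4$. For fixed $\sigma>0$ it is achievable for every $B$.
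- We obtain the same regret bounds when the channel is an arbitrary sequence of Lipschitz functions (Theorem 3).
- We introduce layered sparse probing, which splits the maximum into smoothed layers and learns each on its own sparse codebook. One set of measurements serves all load patterns.

The regret exponent is not settled in every regime. Section VII states the remaining gap.

## II. Related Works

Bandit methods for beam alignment exploit the similarity of neighboring beams, for instance through unimodality [4]. Joint probing and scheduling is studied in [3]. The scheme of [1] builds on the contextual combinatorial bandit of [2] and, like it, estimates one mean per cell and bounds the $(1-1/e)$-regret. Ranked bandits in metric spaces [12] combine a max reward with correlated Lipschitz arms, again with that benchmark.

For finitely many independent arms, the best set can be learned with $\tilde O(\sqrt T)$ regret [5], [6]. For dependent arms, Simchowitz, Jamieson and Recht [7] hide a jointly dependent set among independent arms and show that essentially all subsets must be tried. They ask whether high-order dependence can be neglected in favorable cases. Our lower bound adapts their planted dependence to a continuum, and our upper bound identifies such a favorable case. The probing results of [8], [9] compare with the best single arm, which is a weaker benchmark than the best set.

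Lipschitz bandits in dimension $m$ have minimax regret $\tilde\Theta(T^{1-1/(m+2)})$ [10]. If two actions can be evaluated on the same reward function, the rate $\tilde O(T^{1-1/m})$ is achievable for $m>2$; see Eldowa and Gaillard [11] and the references there. Applied to probing sets, this requires $2B$ probes per slot. We reach that exponent with $B$ probes when $d(B-1)\ge3$ and prove that it is optimal for the max reward.

Our tools are Smolyak's sparse grids [13], Gaussian smoothing [14], multilevel sample allocation [15], optimistic refinement [16] and exponential weights [17]. Sparse grids have been used for noisy optimization of functions assumed to have mixed smoothness [18]. Here no such smoothness is assumed, and we create it one layer at a time.

## III. Preliminaries of Smoothing and Sparse Grids

The integers $d,B\ge1$ are fixed, and $p=d(B-1)$. Distances are in the maximum norm. Constants $C,c_0,c_1,c_2>0$ depend only on $d$ and $B$.

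A variable $Z$ is $s$-sub-Gaussian if $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2s^2/2}$ for all $\lambda$. This holds if $Z$ lies in an interval of length $2s$, or is an $s$-Lipschitz function of a standard Gaussian vector. The mean of $m$ independent copies then deviates from $\mathbb EZ$ by more than $u$ with probability at most $2e^{-mu^2/(2s^2)}$ [19].

### A. Gaussian smoothing

For a 1-Lipschitz $g:\mathbb R^B\to\mathbb R$ and $s\ge0$, put $g_s(y)=\mathbb E\,g(y+s\zeta)$, where $\zeta$ is standard Gaussian. Then $g_s$ is 1-Lipschitz and $(g_s)_{s'}=g_{\sqrt{s^2+s'^2}}$. For $I\subseteq[B]$, write $\partial_I=\prod_{i\in I}\partial_i$.

**Lemma 1.** We have $|g_s-g_{s'}|\le B|s-s'|$. For $s>0$ and nonempty $I$, we have $|\partial_Ig_s|\le s^{1-|I|}$.

*Proof.* The first claim follows from $\mathbb E\|\zeta\|_\infty\le B$. For the second, fix $i\in I$, apply $\partial_i$ to $g$, and apply the other derivatives to the Gaussian density:
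$$\partial_Ig_s(y)=s^{1-|I|}\,\mathbb E\Big[\partial_ig(y+s\zeta)\prod_{j\in I\setminus\{i\}}\zeta_j\Big].$$
Now use $|\partial_ig|\le1$ almost everywhere and $\mathbb E|\zeta_j|\le1$. ∎

### B. Sparse grids

A *beam* is a point of $\mathcal A=[J]\times[0,1]^d$, consisting of a sector and a direction. A *probing set* is a tuple $S=(a_1,\dots,a_B)\in\mathcal A^B$, with repetitions allowed. For $r:\mathcal A\to\mathbb R$, write $r(S)=(r(a_1),\dots,r(a_B))$.

Let $a^{[k]}$ be the center of the dyadic cube of side $2^{-k}$ that contains $a$, in the same sector. We use half-open cubes, closed at the boundary of $[0,1]^d$. Both $\|a-a^{[k]}\|$ and $\|a^{[k]}-a^{[k-1]}\|$ are at most $2^{-k-1}$.

Fix integers $n\ge1$ and $0\le l\le n$. For $\alpha\in\mathbb Z_{\ge0}^B$, let $|\alpha|=\sum_i\alpha_i$ and $S^{l,\alpha}=(a_i^{[l+\alpha_i]})_{i\le B}$. Let $\mathcal E_l$ be the set of pairs $e=(\alpha,I)$ with $|\alpha|\le n-l$ and $I\subseteq\operatorname{supp}\alpha$. Define
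$$z_{l,e}(S)=S^{l,\alpha-\mathbf 1_I},\qquad \operatorname{sgn}(e)=(-1)^{|I|},\qquad A_lf(S)=\sum_{e\in\mathcal E_l}\operatorname{sgn}(e)\,f(z_{l,e}(S)).$$

The *stencil* of $S$ is $\mathcal T_l(S)=\{z_{l,e}(S):e\in\mathcal E_l\}$. Its members use the same sectors as $S$, and their beams are within $2^{-l-1}$ of those of $S$. The *codebook* is $\mathcal G_l=\bigcup_S\mathcal T_l(S)$. Each $\alpha$ contributes $J^B2^{d(Bl+|\alpha|)}$ tuples, so
$$|\mathcal E_l|\le(2n+2)^B,\qquad|\mathcal G_l|\le(n+1)^BJ^B2^{dn+pl}.\tag{1}$$

**Lemma 2.** Let $r$ be 1-Lipschitz in each sector. Let $\Psi$ be smooth with $|\partial_I\Psi|\le2^{|I|}2^{l(|I|-1)}$ for all nonempty $I$. Then $f(S)=\Psi(r(S))$ satisfies $|f-A_lf|\le Cn^{B-1}2^{-n}$.

*Proof.* Put $D_\alpha=\sum_{I\subseteq\operatorname{supp}\alpha}(-1)^{|I|}f(S^{l,\alpha-\mathbf 1_I})$, so that $A_lf(S)=\sum_{|\alpha|\le n-l}D_\alpha$. If $\alpha\ne0$ has support $I_0$, then $D_\alpha$ is an oriented integral of $\partial_{I_0}\Psi$ over a box with sides at most $2^{-l-\alpha_i-1}$, $i\in I_0$. Hence $|D_\alpha|\le2^{-l-|\alpha|}$.

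The sum of $D_\alpha$ over $\{0,\dots,m\}^B$ telescopes to $f(S^{l,(m,\dots,m)})$, which tends to $f(S)$. The error is therefore at most
$$\sum_{k>n-l}(k+1)^{B-1}2^{-l-k}\le Cn^{B-1}2^{-n}.\qquad∎$$

## IV. Problem Formulation

A slot is one decision of one user. Slot $t$ proceeds as follows.

1. A location $x_t$ in a finite set $X$ and a vector of sector loads $k_t\in\{0,\dots,K\}^J$ are revealed. Both may depend on the past in any way.
2. The scheme chooses a probing set $S_t=(a_1,\dots,a_B)$.
3. A channel $r_t:\mathcal A\to\mathbb R$ is drawn from an unknown law $\nu_{x_t}$, independently of the past given $x_t$.
4. The scheme observes $Y=r_t(S_t)+\sigma\xi$. Here $\xi$ is a fresh standard Gaussian vector and $\sigma\in[0,1]$ is known.
5. The reward is
$$g^w(Y)=\max_{i\le B}w_iY_i,\qquad w_i=\frac{K-k_t(\text{sector of }a_i)}{K}.\tag{2}$$

Reward (2) is that of [1], with loads counted per sector. The noise belongs to both the reading and the reward, as fast fading would. The case $\sigma=0$ corresponds to the assumptions analyzed in [1], and $\sigma>0$ corresponds to its simulations, which add Gaussian noise to ray-traced strengths.

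Write $w_t(S)$ for the weight vector of $S$ in slot $t$. It lies in $\mathcal W=\{0,1/K,\dots,1\}^B$. Each $g^w$ is 1-Lipschitz and vanishes at $0$. Define
$$F_x^w(S)=\mathbb E_{r\sim\nu_x}\,g^w_\sigma(r(S)),\qquad V_t(S)=F_{x_t}^{w_t(S)}(S).$$
The *exact regret* compares each slot with the best set for its location and load:
$$\operatorname{Reg}(T)=\mathbb E\sum_{t=1}^T\Big[\max_SV_t(S)-V_t(S_t)\Big].\tag{3}$$

We also ask when learning can stop. At a single location, let a scheme probe adaptively for $N$ slots and then output one probing set for every load vector. The *training time* $N(\varepsilon)$ is the least $N$ for which some scheme, under every admissible law, makes all these sets $\varepsilon$-optimal with probability at least $2/3$. Admissible laws are those satisfying the assumptions in Section VI.

| Symbol | Description |
|---|---|
| $B,\ d,\ J$ | Probes per slot, angular dimension, number of sectors |
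| $p$ | $d(B-1)$ |
| $H$ | $\lvert X\rvert J^B$ |
| $2^{-n}$ | Target resolution |
| $\tau$ | $\max\{\sigma,2^{-n}\}$ |
| $\psi_l,\ b_l$ | Reward layer $l$ and its size |
| $\mathcal T_l(S),\ \mathcal G_l$ | Stencil and codebook of layer $l$ |

## V. Layered Sparse Probing

A sparse grid cannot be applied directly, because the maximum has unbounded mixed derivatives where readings tie. We therefore separate the reward by scale. Coarse layers are smooth and need few codewords. Fine layers need many codewords, but they are small and need few samples at each one.

**Reward Layers.** Fix $n\ge1$. Put $\tau=\max\{\sigma,2^{-n}\}$ and $L=\lfloor\log_2(1/\tau)\rfloor\le n$. Let $v_l=2^{-l}$ for $l<L$ and $v_L=\tau$, so that $2^{-l-1}<v_l\le2^{-l}$. With $u_l=\sqrt{v_l^2-\sigma^2}$, define
$$\psi_0^w=g^w_{u_0},\qquad\psi_l^w=g^w_{u_l}-g^w_{u_{l-1}}\quad(1\le l\le L).$$
These are known functions of the readings. Set $b_l=2B\,2^{-l}$ for $l\le L$ and $b_{L+1}=0$.

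**Buffers.** Fix a failure probability $\beta$. For each location, each $l\le L$ and each $z\in\mathcal G_l$, keep a buffer for
$$m_l=\lceil8B^2\,4^{n-l}\Lambda\rceil,\qquad\Lambda=\log\Big(2|X||\mathcal W|\sum_l|\mathcal G_l|\big/\beta\Big),$$
reading vectors of $z$. When it is full, let $\bar\psi_l^w(z)$ be the average of $\psi_l^w$ over its contents. Set $\hat F_l^w=A_l\bar\psi_l^w$. By (1), the total capacity of layer $l$ at one location is
$$|\mathcal G_l|\,m_l\le C\Lambda n^BJ^B\,2^{n(d+2)}\,2^{l(p-2)}.\tag{4}$$

The *depth* $\operatorname{dep}(S)$ is the least $l$ for which some layer-$l$ buffer of $\mathcal T_l(S)$ is not full. It is $L+1$ if there is no such $l$.

**Algorithm 1: Layered Sparse Probing.** In slot $t$, use the buffers of location $x_t$.

1. Choose $\bar S$ to maximize
$$U_t(S)=\sum_{l<\operatorname{dep}(S)}\hat F_l^{w_t(S)}(S)+b_{\operatorname{dep}(S)}.$$
2. If $\operatorname{dep}(\bar S)=L+1$, probe $\bar S$.
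3. Otherwise let $l=\operatorname{dep}(\bar S)$. Probe some $z\in\mathcal T_l(\bar S)$ whose layer-$l$ buffer is not full, and store the readings there.

The index depends on $S$ only through its rounding to resolution $2^{-n}$. Step 1 is thus a search over $J^B2^{ndB}$ tuples, which is polynomial in $J$ and $2^n$ for fixed $d$ and $B$.

**Early Stopping Criterion.** If only the training time matters, fill all buffers in any fixed order and stop. Afterwards, for each load, use a maximizer of $U_t$.

## VI. Theoretical Analysis

The following conditions hold for almost every channel realization. Nothing else is assumed about the dependence among beams.

**Assumption 1 (Bounded Reward).** $0\le r(a)\le1$ for all $a$.

**Assumption 2 (Lipschitz Channel).** $|r(a)-r(a')|\le\|a-a'\|$ whenever $a$ and $a'$ lie in the same sector.

The notation $\tilde O$ hides constants and powers of logarithms of $T$, $1/\varepsilon$, $J$, $K$ and $|X|$. The constants and the powers depend only on $d$ and $B$. Let $\varepsilon_0=(512B)^{-B}$ and
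$$\Phi(\varepsilon)=J^B\,\varepsilon^{-(d+2)}\max\{\sigma,\varepsilon\}^{-(p-2)_+}.$$

**Theorem 1.** For all $\sigma\in[0,1]$ and $0<\varepsilon\le\varepsilon_0$,
$$c_0\,\Phi(\varepsilon)\le N(\varepsilon)\le\tilde O(\Phi(\varepsilon)).$$
A nonadaptive training schedule attains the upper bound.

**Theorem 2.** Let $T\ge H$ and $D=\max\{dB,\,d+3\}$.

(a) For every $\sigma$, Algorithm 1 with a suitable $n$ has $\operatorname{Reg}(T)=\tilde O(H^{1/D}T^{1-1/D})$.

(b) For $\sigma>0$, Algorithm 1 with a suitable $n$ has
$$\operatorname{Reg}(T)=\tilde O\Big(\big(H\sigma^{-(p-3)_+}\big)^{1/(d+3)}\,T^{(d+2)/(d+3)}\Big).$$

(c) Every scheme has $\operatorname{Reg}(T)\ge c_1H^{1/(d+2)}T^{1-1/(d+2)}$ on some instance. If $p\ge2$ and $\sigma\le(H/T)^{1/(dB)}$, it has $\operatorname{Reg}(T)\ge c_1H^{1/(dB)}T^{1-1/(dB)}$ on some instance.

In particular, if $p\ge3$ and $\sigma\le(H/T)^{1/(dB)}$, the minimax exact regret is $\tilde\Theta(H^{1/(dB)}T^{1-1/(dB)})$.

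**Theorem 3.** Let the locations, loads and channels be arbitrary sequences, fixed in advance, that satisfy Assumptions 1 and 2. Measure regret against the best fixed probing set for each location. Then some scheme attains the bounds of Theorem 2(a) and (b), and the lower bounds of Theorem 2(c) remain valid.

Theorem 3 is proved in the Appendix.

### A. Upper bounds

Fix a location and a weight vector, and drop them from the notation. Let $F_l(S)=\mathbb E\,\psi_l(Y)$, where $Y$ is the reading vector of $S$.

**Lemma 3.** For $0\le l\le L$ and every $S$:

(i) $\psi_l(Y)$ is $b_l$-sub-Gaussian, and $|\psi_l|\le b_l$ if $l\ge1$.

(ii) $|F-\sum_{i<l}F_i|\le b_l$, and $|F-\sum_{i\le L}F_i|\le B2^{-n}$.

(iii) $|F_l-A_lF_l|\le Cn^{B-1}2^{-n}$.

*Proof.* Averaging over the noise gives $\mathbb E[g_{u_l}(Y)\mid r]=g_{v_l}(r(S))$.

(i) For $l\ge1$, Lemma 1 gives $|\psi_l|\le Bu_{l-1}\le b_l$. Given $r$, the variable $\psi_0(Y)$ is a 1-Lipschitz function of $\xi$. Its conditional mean $g_{v_0}(r(S))$ lies in an interval of length 1. Hence $\psi_0(Y)$ is $\sqrt{5/4}$-sub-Gaussian, and $\sqrt{5/4}\le b_0$.

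(ii) For $l=0$, we have $|F|\le1+B\sigma\le b_0$. For $1\le l\le L+1$, the partial sum equals $\mathbb E\,g_{v_{l-1}}(r(S))$. By Lemma 1 it differs from $F$ by at most $B(v_{l-1}-\sigma)$. This is at most $b_l$ for $l\le L$, and at most $B2^{-n}$ for $l=L+1$.

(iii) We have $F_l(S)=\mathbb E\,\Psi_l(r(S))$, where $\Psi_0=g_{v_0}$ and $\Psi_l=g_{v_l}-g_{v_{l-1}}$. The smoothing widths exceed $2^{-l-1}$, so Lemma 1 gives
$$|\partial_I\Psi_l|\le2\cdot2^{(l+1)(|I|-1)}=2^{|I|}2^{l(|I|-1)}.$$
Apply Lemma 2 to each realization of $r$ and take expectations. ∎

**Lemma 4.** There is $\eta=Cn^{B+1}2^{-n}$ such that, with probability at least $1-\beta$, for all $t$ and $S$,
$$\Big|V_t(S)-\sum_{l<\operatorname{dep}(S)}\hat F_l^{w_t(S)}(S)\Big|\le b_{\operatorname{dep}(S)}+\eta.\tag{5}$$

*Proof.* A buffer is selected before the channel and noise are drawn. We may therefore regard its contents as i.i.d. reading vectors generated in advance. By Lemma 3(i),
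$$\Pr\big(|\bar\psi_l^w(z)-F_l^w(z)|>2^{-n}\big)\le2\exp\Big(-\frac{m_l4^{-n}}{2b_l^2}\Big)\le2e^{-\Lambda}.$$
Take a union bound over all buffers and all $w\in\mathcal W$. This covers loads that depend on the past.

On the resulting event, (1) and Lemma 3(iii) give $|\hat F_l^w(S)-F_l^w(S)|\le Cn^B2^{-n}$ for $l<\operatorname{dep}(S)$. Sum over at most $n+1$ layers and apply Lemma 3(ii). ∎

*Proof of the upper bound in Theorem 1.* Take $\beta=1/3$ and the least $n$ with $2\eta\le\varepsilon$. Then $2^n=\tilde O(1/\varepsilon)$. Once all buffers are full, (5) shows that a maximizer of the index is $2\eta$-optimal under every load. Since $2^L\le1/\tau$, (4) bounds the number of slots by
$$\tilde O\big(J^B2^{n(d+2)}\tau^{-(p-2)_+}\big)=\tilde O(\Phi(\varepsilon)).\qquad∎$$

*Proof of Theorem 2(a) and (b).* Take $\beta=1/T$ and assume (5). Let $S^*$ maximize $V_t$, and let $l=\operatorname{dep}(\bar S)$. Then
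$$V_t(S^*)\le U_t(S^*)+\eta\le U_t(\bar S)+\eta\le V_t(\bar S)+2b_l+2\eta.$$
If $l=L+1$, the slot loses at most $2\eta$.

Otherwise the probed set $z$ has the same weights as $\bar S$, and its beams are within $2^{-l-1}$ of those of $\bar S$. By Assumption 2 the slot loses at most $3b_l+2\eta$. Each such slot fills one place in a layer-$l$ buffer.

When (5) fails, each slot loses at most $4B$. Therefore
$$\operatorname{Reg}(T)\le2\eta T+4B+3|X|\sum_{l\le L}|\mathcal G_l|m_lb_l .$$
For $n=O(\log T)$, (4) turns this into
$$\operatorname{Reg}(T)=\tilde O\Big(2^{-n}T+H\,2^{n(d+2)}\,\tau^{-(p-3)_+}\Big).\tag{6}$$

For (a), use $\tau\ge2^{-n}$ and $d+2+(p-3)_+=D-1$, and choose $2^n\asymp(T/H)^{1/D}$. For (b), use $\tau\ge\sigma$, put $H'=H\sigma^{-(p-3)_+}$, and choose $2^n\asymp(T/H')^{1/(d+3)}$. If $H'>T$, the claim in (b) is trivial. ∎

### B. Lower bounds

We hide a dependence among $B$ small cells that is invisible unless all $B$ probes fall in those cells. A scheme then has no spare probe with which to cancel fluctuations. All loads are zero in this subsection.

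**Lemma 5.** Let $0<\varepsilon\le\varepsilon_0$. There is a finite family of admissible laws with the following property. If the law is drawn uniformly from the family, any set chosen after at most $c_0\Phi(\varepsilon)$ adaptive slots is at least $2\varepsilon$ below the optimum with probability at least $1/2$.

*Proof.* **Step 1: Construction.** Let $\varepsilon'=(128B)^B\varepsilon\le4^{-B}$. Put $\Delta=1$ if $p\le2$, and $\Delta=\max\{\sigma,\varepsilon'\}$ otherwise. Define
$$\delta_0=(\varepsilon'\Delta^{B-1})^{1/B},\qquad q=\lceil1/\delta_0\rceil,\qquad\delta=\frac1q,\qquad\omega=\frac\Delta{8B},\qquad h=\frac\delta{8B}.$$
Then $q\ge4$, $\sigma\le\Delta\le1$ and $\delta_0/2\le\delta\le\delta_0\le\Delta$.

In every sector, take the $B$ blocks $Q_i=[\frac{i-1}B,\frac iB]\times[0,\frac1B]^{d-1}$. Let
$$\chi_i=\min\{1,\ 4B\operatorname{dist}(\cdot,\mathbb R^d\setminus Q_i)\}.$$
This function equals 1 on the concentric cube of side $1/(2B)$. Divide that cube into $q^d$ equal cells. Let $\mathcal C_i$ consist of the $Jq^d$ cells of block $i$ in all sectors. On each cell $c$ place the tent $\varphi_c=\frac12\operatorname{dist}(\cdot,\mathbb R^d\setminus c)$, of height $h$, extended by zero to all other beams.

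The channel is
$$r=\frac12+\sum_{i=1}^BZ_i\chi_i+\sum_cs_c\varphi_c,\qquad|Z_i|\le\omega,\quad s_c\in\{-1,1\}.$$
In each of the two sums, the terms are $\frac12$-Lipschitz, are supported on cubes with disjoint interiors, and vanish on the boundaries of these cubes. Each sum is thus $\frac12$-Lipschitz. Also $|r-\frac12|\le\omega+h\le\frac14$, so both assumptions hold.

Under the reference law $\nu_0$, all the variables are independent, the signs are uniform, and each $Z_i$ has density
$$\varrho(y)=\omega^{-1}\cos^2\Big(\frac{\pi y}{2\omega}\Big),\qquad|y|\le\omega.$$
For $\mathbf c=(c_1,\dots,c_B)\in\prod_i\mathcal C_i$, let $\nu_{\mathbf c}$ have density $1+\theta\prod_is_{c_i}$ with respect to $\nu_0$, where $\theta=(-1)^{B+1}/2$. The family consists of these $M=(Jq^d)^B\ge4$ laws.

Say that $S$ *hits* $\mathbf c$ if it has a beam in the interior of each $c_i$. A set hits at most one $\mathbf c$. If $S$ misses $\mathbf c$, its readings do not involve some $s_{c_i}$. Averaging over that sign shows that they have the same law under $\nu_{\mathbf c}$ as under $\nu_0$.

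**Step 2: Sets that miss.** Under $\nu_0$, the readings are nondecreasing functions of independent variables. Such variables are associated, so $\Pr(\max_iY_i\le y)\ge\prod_i\Pr(Y_i\le y)$ [20]. Replacing the readings by independent copies can therefore only increase the expected maximum.

Each copy has the form $\frac12+\chi Z+\varphi s+\sigma\xi$, with $\chi\in[0,1]$ and $\varphi\in[0,h]$. The expected maximum is convex and even in each of these coefficients, and so is largest at $\chi=1$ and $\varphi=h$. Thus every set that misses $\mathbf c$ has value at most
$$F^\circ=\tfrac12+\mathbb E\max_i(W_i+hs_i).$$
Here the $W_i$ are independent copies of $W=Z_1+\sigma\xi_1$, and the $s_i$ are independent uniform signs.

**Step 3: The planted set.** Under $\nu_{\mathbf c}$, the set of centers of $c_1,\dots,c_B$ has value $F^\circ+\Gamma$, where
$$\Gamma=\theta\,\mathbb E\Big[\Big(\prod_is_i\Big)\max_i(W_i+hs_i)\Big].$$
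Let $G$ be the distribution function of $W$. Given the signs, the expected maximum is $\int\big(\mathbf 1_{y>0}-\prod_iG(y-hs_i)\big)dy$. Moreover, $\mathbb E[s_iG(y-hs_i)]=-\frac12\Pr(|W-y|\le h)$. Consequently
$$\Gamma=2^{-B-1}\int\Pr(|W-y|\le h)^B\,dy.$$

We have $\Pr(|W|\le\omega+\sigma)\ge\frac12$ and $\omega+\sigma+h\le2\Delta$. Hence $\int_{-2\Delta}^{2\Delta}\Pr(|W-y|\le h)\,dy\ge h$. Hölder's inequality now gives
$$\Gamma\ge2^{-B-1}h^B(4\Delta)^{1-B}=2(64B)^{-B}\delta^B\Delta^{1-B}\ge2\varepsilon.$$
Every set that misses $\mathbf c$ is therefore at least $2\varepsilon$ below the optimum.

**Step 4: Information in one hit.** Let $S$ hit $\mathbf c$, ordered so that $a_i\in c_i$. Then $r(a_i)-\frac12=Z_i+h_is_{c_i}$ with $0<h_i\le h$. Put
$$\varrho_{i,\pm}(y)=\varrho(y\mp h_i),\qquad\bar\varrho_i=\frac{\varrho_{i,+}+\varrho_{i,-}}2,\qquad\tilde\varrho_i=\frac{\varrho_{i,+}-\varrho_{i,-}}2.$$
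The joint density of these $B$ values is $\prod_i\bar\varrho_i$ under $\nu_0$, and $\prod_i\bar\varrho_i+\theta\prod_i\tilde\varrho_i$ under $\nu_{\mathbf c}$.

Since $|\tilde\varrho_i|\le\bar\varrho_i$ and $\int\tilde\varrho_i=0$, the inequality $\log(1+y)\ge y-y^2$ for $y\ge-\frac12$ bounds the divergence of the first density from the second by $\theta^2\prod_i\int\tilde\varrho_i^2/\bar\varrho_i$. For each factor,
$$\int\frac{\tilde\varrho_i^2}{\bar\varrho_i}\le\int\big(\sqrt{\varrho_{i,+}}-\sqrt{\varrho_{i,-}}\big)^2\le(2h)^2\int\big((\sqrt\varrho)'\big)^2=\Big(\frac{\pi\delta}{\Delta}\Big)^2.$$
Adding independent noise cannot increase the divergence. A hit thus contributes at most $\iota=\frac14(\pi\delta/\Delta)^{2B}$, and a miss contributes nothing.

**Step 5: Averaging.** Let $P_0$ and $P_{\mathbf c}$ be the laws of the history after $t$ slots. By the chain rule, $\mathrm{KL}(P_0\|P_{\mathbf c})$ is at most $\iota$ times the expected number of hits of $\mathbf c$ under $P_0$. Hence $\sum_{\mathbf c}\mathrm{KL}(P_0\|P_{\mathbf c})\le t\iota$.

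By Pinsker's and Jensen's inequalities, any set $\hat S$ chosen from this history satisfies
$$\frac1M\sum_{\mathbf c}P_{\mathbf c}(\hat S\text{ hits }\mathbf c)\le\frac1M+\sqrt{\frac{t\iota}{2M}}.$$
This is at most $\frac12$ when $t\le M/(8\iota)$. Finally, $\delta^B\le\varepsilon'\Delta^{B-1}$ gives
$$\frac M{8\iota}=\frac{J^B\delta^{-B(d+2)}\Delta^{2B}}{2\pi^{2B}}\ge\frac{J^B(\varepsilon')^{-(d+2)}\Delta^{2-p}}{2\pi^{2B}}\ge c_0\Phi(\varepsilon).\qquad∎$$

*Proof of the lower bounds in Theorems 1 and 2.* Lemma 5 gives the bound in Theorem 1 directly.

For Theorem 2(c), visit the locations cyclically and draw their laws independently from the family of Lemma 5. Observations at other locations act only as extra randomness. Before any slot, the current location has been visited at most $T/|X|$ times. Thus $T\le c_0|X|\Phi(\varepsilon)$ implies an average regret of at least $\varepsilon T$.

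For a small constant $c_2\le\varepsilon_0$, this condition holds with $\varepsilon=c_2(H/T)^{1/(d+2)}$. If $p\ge2$ and $\sigma\le(H/T)^{1/(dB)}$, it also holds with $\varepsilon=c_2(H/T)^{1/(dB)}$, because $d+p=dB$. ∎

**Corollary 1.** Fix $J$, $K$, one location and $\sigma>0$. Suppose a scheme trains for a predetermined number of slots, pays one unit for each, and then stops learning. The minimax sum of this cost and the subsequent exact regret is $\tilde\Theta(T^{(d+2)/(d+3)})$ for every $B$.

*Proof.* Put $\varepsilon=T^{-1/(d+3)}$ and let $T$ be large. The early stopping criterion with $\beta=1/T$ loses $\tilde O(\Phi(\varepsilon)+\varepsilon T)$. Conversely, a scheme either trains for more than $c_0\Phi(\varepsilon)$ slots or, by Lemma 5, loses at least $\varepsilon$ on average in each later slot. ∎

In summary, the factor $2^{l(p-2)}$ in (4) decides which layer is the most expensive. For $p>2$ it is the finest layer, which describes near-ties between readings. Noise smooths these ties and ends the sequence of layers at scale $\sigma$. Lemma 5 shows that the cost of the most expensive layer cannot be avoided.

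## VII. Performance Comparison

The table compares the proved rates for azimuth-only steering ($d=1$) and $B\ge2$. It omits logarithms and the dependence on $J$ and $|X|$.

| Method and regime | Training time | Exact regret |
|---|---|---|
| Each tuple as one Lipschitz arm, fixed loads [10] | $\varepsilon^{-(B+2)}$ | $T^{1-1/(B+2)}$ |
| This paper, $\sigma=0$, $B\ge4$ | $\varepsilon^{-B}$, tight | $T^{1-1/B}$, tight |
| This paper, $\sigma=0$, $B=2,3$ | $\varepsilon^{-3}$, tight | between $T^{2/3}$ and $T^{3/4}$ |
| This paper, fixed $\sigma>0$ | $\varepsilon^{-3}\sigma^{-(B-3)_+}$, tight | between $T^{2/3}$ and $T^{3/4}$ |

**Beam statistics.** For $B\ge2$, all laws in Lemma 5 agree on every collection of $B-1$ beams. Per-beam means, and even all marginals of order $B-1$, therefore do not determine a near-optimal set.

**Candidate sectors.** The factor $J^B$ is necessary at every noise level. Shortlisting access points by predicted link quality, as in [1], thus reduces a cost that no learning rule can avoid in the worst case.

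**Limitations.** Theorem 1 is tight in all regimes, but Theorem 2 is not. For fixed $\sigma>0$ and $B\ge2$, and for $\sigma=0$ with $(d,B)\in\{(1,2),(1,3),(2,2)\}$, we only place the regret exponent between $\frac{d+1}{d+2}$ and $\frac{d+2}{d+3}$. For $B=1$ and fixed loads, the classical rate [10] is better than Theorem 2(a). The hidden constants and logarithmic powers grow with $B$, so the results concern a fixed probing budget.

## VIII. Conclusions

This paper determined, up to logarithmic factors, the time needed to learn an optimal probing set in a Lipschitz channel with arbitrary dependence among beams. It also determined the minimax exact regret of the noiseless channel when $d(B-1)\ge3$. Angular correlation alone leaves an exponent that grows with the probing budget. Independent noise of any fixed level makes the training exponent equal to that of a single beam. The upper bounds use only that the reward is a Lipschitz function of the readings, so they apply to other combining rules as well.

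## Appendix: Proof of Theorem 3

Independent draws of the channel form a randomized sequence fixed in advance, and the best set in hindsight is at least as good in expectation as the best set for the law. The lower bounds therefore carry over.

For the upper bounds, run a separate copy of the following scheme at each location. Now $V_t(S)=g_\sigma^{w_t(S)}(r_t(S))$, and Lemma 3 applies with the point mass at $r_t$ as the law.

Let $\Pi$ be the $J^B2^{ndB}$ tuples of cube centers at resolution $2^{-n}$. Let $\mathcal E=\{(l,e):l\le L,\ e\in\mathcal E_l\}$ and $\gamma_l=2^{l-n}/|\mathcal E|$. Let $\tilde\psi_l^w$ be $\psi_l^w$ clipped to $[-2nb_l,2nb_l]$.

Clipping has no effect for $l\ge1$. For $l=0$, the variable $\psi_0^w(Y)$ is 1-sub-Gaussian and its mean is at most $b_0$ in absolute value. Clipping thus changes the mean by at most $\int_{2n}^\infty2e^{-y^2/2}dy\le2^{-n}$.

Maintain a distribution $\pi_t\propto\exp(-\lambda\sum_{s<t}\hat\ell_s)$ on $\Pi$, and draw $\bar S\sim\pi_t$. Independently, select each pair $(l,e)\in\mathcal E$ with probability $\gamma_l$, and select no pair with the remaining probability. If no pair is selected, probe $\bar S$ and set $\hat\ell_t=0$. Otherwise probe $z=z_{l,e}(\bar S)$ and set
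$$\hat\ell_t(S)=\mathbf 1\{z_{l,e}(S)=z\}\;\frac{2nb_l-\operatorname{sgn}(e)\,\tilde\psi_l^{w_t(z)}(Y)}{\gamma_l\;\pi_t\{S':z_{l,e}(S')=z\}}\ \ge0.$$

Write $\mathbb E_t$ for expectation given the past. Summing over $(l,e)$ and using Lemma 3(ii) and (iii), we obtain
$$\Big|\mathbb E_t\hat\ell_t(S)-\sum_{(l,e)\in\mathcal E}2nb_l+V_t(S)\Big|\le Cn^{B+1}2^{-n}.$$
The subtracted sum does not depend on $S$. For each $(l,e)$, the map $z_{l,e}$ takes at most $|\mathcal G_l|$ values. By (1),
$$\mathbb E_t\sum_S\pi_t(S)\hat\ell_t(S)^2\le Q:=\sum_{(l,e)\in\mathcal E}\frac{(4nb_l)^2|\mathcal G_l|}{\gamma_l}=\tilde O\big(J^B2^{n(d+1)}\tau^{-(p-3)_+}\big).$$

For nonnegative losses, exponential weights satisfies, for every $S\in\Pi$ [17],
$$\sum_t\big(\langle\pi_t,\hat\ell_t\rangle-\hat\ell_t(S)\big)\le\frac{\log|\Pi|}\lambda+\frac\lambda2\sum_t\langle\pi_t,\hat\ell_t^2\rangle.$$
Choose $\lambda=2^{-n}/Q$ and take expectations.

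Probing $z$ in place of $\bar S$ costs at most $\sum_{(l,e)}\gamma_l2^{-l-1}\le2^{-n}$ per slot. Rounding the comparator to $\Pi$ costs at most $2^{-n}$ per slot. A location visited $T_x$ times therefore has regret at most
$$2^nQ\log|\Pi|+Cn^{B+1}2^{-n}T_x.$$
Summing over locations gives (6), and the same choices of $n$ complete the proof. ∎
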